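# Sharp Adaptive Estimation of Sparse Principal Subspaces of Multivariate Time Series in the Frequency Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal subspaces of the spectral density matrix describe the best low-dimensional filtering of a stationary time series. Namdari, Manatunga, Ferrarelli and Krafty (2024) showed that sparse principal subspaces can be estimated consistently in high dimensions, uniformly in frequency, under strong mixing and sub-Weibull tails. We determine the smallest possible uniform error in this model, including its constant. For $d$ components, $p$ variables and $n$ observations, the squared error is smaller than the earlier bound by a factor of order at least $\min(d,\log p)\log n$. The constant depends on the mixing rate, the eigenvalue ratio, and whether the frequency band contains $0$ or the Nyquist frequency. It is attained, up to any prescribed tolerance, by a polynomial-time estimator that is not given the sparsity, the eigengap, the mixing rate or the tail parameters. No structure is imposed on the non-principal part of the spectrum.

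## 1 Introduction

Principal component analysis (PCA) goes back to Pearson (1901). Its counterpart for stationary time series is due to Brillinger (see Brillinger, 2001), who showed that the best filter for compressing a $p$-dimensional series into $d$ channels is given by the leading eigenvectors of the spectral density matrix. The object to be estimated is therefore a curve of subspaces indexed by frequency.

Sample eigenvectors are unreliable when $p$ is large, and sparsity is the usual remedy (Johnstone and Lu, 2009). For independent data and a subspace supported on $s$ coordinates, the minimax rate was found by Vu and Lei (2013) and Cai et al. (2013). Tractable methods include Fantope projection and selection (Vu et al., 2013), iterative thresholding (Ma, 2013), and the two-stage method of Wang et al. (2014).

Less is known in the frequency domain. Lu et al. (2016) applied the two-stage method to spectral density matrices, and Namdari et al. (2024) added smoothing and localization across frequency. Apart from a term caused by smoothing, Theorem 2 of the latter paper bounds the largest Frobenius error over the Fourier frequencies by a multiple of
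$$
\sqrt d\,\Big\{e^{-c_0M}\vee M\sqrt{s\log p/n}\Big\},
$$
where $M$ is the truncation lag. The best $M$ gives a squared error of order
$$
ds\log p\,(\log n)^2/n. \tag{1}
$$
No lower bound accompanies this result. Concentration inequalities for spectral estimates under other dependence models are given by Sun et al. (2018), Fiecas et al. (2019) and Lamperski (2023). Recent work of Deb et al. (2026) and Wang et al. (2026) treats sparse inverse spectra. To our knowledge, the minimax uniform error for sparse principal subspaces has not been identified.

Exact constants are known in several simpler problems. These include sparse normal means (Donoho et al., 1992), regression in the uniform norm (Korostelev, 1993), analytic signals in white noise (Golubev et al., 1996) and scalar spectral densities (Efromovich, 1998a). For the value of a scalar analytic function at a point, the sharp constant is lost when the smoothness is unknown (Efromovich, 1998b).

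This paper finds the exact asymptotic minimax error in the model of Namdari et al. (2024), and shows that here adaptation costs nothing in the constant. Three obstacles have to be overcome. First, efficient estimation involves the resolvent of the non-principal part of the spectrum, an arbitrary matrix that cannot be estimated in operator norm. We approximate its Neumann series by a sequence of convex programs. Second, strong mixing does not in general allow distant parts of a high-dimensional series to be coupled with independent copies. We show that polynomials of moderate degree decouple nonetheless, and we obtain all tail bounds from such polynomials. Third, a union bound over all Fourier frequencies is too costly. We use the analyticity of the subspaces to reduce to $O(\log^4 n)$ frequencies.

Section 2 sets up the problem and Section 3 constructs the estimator. The main theorem is in Section 4, the selection of tuning parameters in Section 5, and a discussion in Section 6. All proofs are in the Appendix.

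**Notation.** For a complex matrix $A$, we write $A^\dagger$ for the conjugate transpose, $\bar A$ for the entrywise conjugate, $A_{j\cdot}$ for row $j$, and $A_{T\cdot}$ for the rows in a set $T$. The operator, Frobenius, nuclear and entrywise $\ell_1$ norms are $\|A\|$, $\|A\|_F$, $\|A\|_*$ and $\|A\|_{1,1}$, and $\langle A,B\rangle=\operatorname{tr}(A^\dagger B)$. The coordinate vectors are $e_j$ and the imaginary unit is $\mathrm i$.

## 2 Sparse Principal Components

### 2.1 Principal Components in the Frequency Domain

Let $\{X(t)\}$ be a centered, weakly stationary series in $\mathbb R^p$, observed for $t=1,\dots,n$. Put
$$
\Gamma(h)=\mathbb E X(h)X(0)^\top,\qquad f(\omega)=\sum_h\Gamma(h)e^{-2\pi\mathrm i\omega h}.
$$
The eigenvalues of $f(\omega)$ are $\lambda_1(\omega)\ge\dots\ge\lambda_p(\omega)$. Our target is the orthogonal projector $\Pi(\omega)$ onto the span of its first $d$ eigenvectors.

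### 2.2 Sparsity and Frequency Bands

The principal subspace at $\omega$ is *$s$-sparse* if $\Pi(\omega)$ has at most $s$ nonzero rows. We estimate it on a fixed set $\Omega\subset[0,1/2]$ that is a finite union of closed intervals of positive length. The matrix $f(\omega)$ is real at $\omega=0$ and $\omega=1/2$. Accordingly, we put
$$
\beta=1\ \text{ if }\ \Omega\cap\{0,1/2\}\ne\emptyset,\qquad \beta=2\ \text{ otherwise}.
$$
Let $\varphi(x)=x-\log(1+x)$. This function governs chi-square tails and is familiar from block thresholding (Cai, 1999). For $1\le q\le p-d$, define
$$
\psi(q)=\min\Big\{y\ge d:\ \frac{\beta d}{2}\,\varphi\Big(\frac yd\Big)\ge\log\frac{p-d}{q}\Big\}. \tag{2}
$$
Since $(1-\log2)x\le\varphi(x)\le x$ for $x\ge1$, we have $\psi(q)\asymp d+\log\{(p-d)/q\}$.

## 3 Estimation Procedure

The inputs are the data, $d$, $\Omega$ and a tolerance $\epsilon\in(0,1/10)$. Put
$$
\ell=\log(pn),\qquad J=\lceil\log n\rceil,\qquad K=J^2,\qquad \rho=\ell^4/\sqrt n,\qquad n_0=\lfloor n/J^3\rfloor .
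$$
From the sample take, in time order, $2K+3$ *short segments* of length $n_0$, a *main segment* of length $\lfloor(1-2\epsilon)n\rfloor$, and a *validation segment* of length $\lfloor\epsilon n\rfloor$. Leave a gap of $n_0$ between consecutive segments. This is possible for large $n$.

For a segment $I$ of length $m$ and a lag $1\le M\le K$, let
$$
\hat f(\omega)=\frac1m\sum_{t,t'\in I,\ |t-t'|\le M}X(t)X(t')^\top e^{-2\pi\mathrm i\omega(t-t')},\qquad \tau=\frac{2M+1}{m}. \tag{3}
$$
A *fresh estimate* is (3) computed with lag $K$ on the next unused short segment.

In Sections 3.1–3.3 the frequency is fixed and omitted from the notation. Ties are broken in a fixed measurable way. If a required inverse or basis does not exist, the output is arbitrary.

### 3.1 Pilot Estimate

Using a fresh estimate, solve the program of Vu et al. (2013),
$$
\hat P\in\arg\max\big\{\langle\hat f,P\rangle-\rho\|P\|_{1,1}:\ 0\preceq P\preceq I,\ \operatorname{tr}P=d\big\}. \tag{4}
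$$
Let $U$ hold $d$ leading orthonormal eigenvectors of $\hat P$. For the current $U$, always write
$$
Q=I-UU^\dagger,\qquad w_j=Q_{jj},\qquad w(T)=\sum_{j\in T}w_j .
$$
Repeat $K$ times the following variant of the iteration of Ma (2013).

1. With a fresh estimate, compute $\Lambda=U^\dagger\hat fU$, $W=\hat fU\Lambda^{-1}$ and $\nu=\rho\sqrt d\,\|\Lambda^{-1}\|$.
2. Form $W'$ by multiplying each nonzero row $W_{j\cdot}$ by $(1-2\nu\sqrt{w_j}/\|W_{j\cdot}\|)_+$.
3. Replace $U$ by an orthonormal basis of the range of $W'$.

From now on $U$ is the final iterate, and $\Lambda=U^\dagger\hat fU$ is recomputed with a fresh estimate.

### 3.2 Linear Correction

Set $A_0=Q$. For $i=0,\dots,K-1$, take a fresh estimate and let $A_{i+1}$ solve
$$
\text{minimize }\|A\|\quad\text{subject to}\quad A=QAQ,\quad \|(A-Q\hat fA_i)e_j\|_\infty\le\rho\|A_ie_j\|\ \text{ for all }j. \tag{5}
$$
With $\hat f$ computed on the main segment at lag $M$, define
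$$
Y_M=U+\sum_{i=0}^KA_i^\dagger\,\hat f\,U\Lambda^{-i-1}. \tag{6}
$$
Define $Y'_M$ in the same way from the validation segment.

The matrix $A_i$ stands in for $(QfQ)^i$, so (6) is an approximate Newton step. Janková and van de Geer (2018) use such a step for sparse PCA, assuming that the inverse Hessian is sparse. Entrywise constraints on an approximate inverse are used by Javanmard and Montanari (2014). Program (5) also controls the operator norm, which the sharp constant requires.

### 3.3 Row Thresholding

With the last fresh estimate, put
$$
\hat C_j=\sum_{i,i'=0}^K\big(e_j^\dagger A_i^\dagger\hat fA_{i'}e_j\big)\Lambda^{-i-i'-1},\qquad \sigma_j^2=\|\hat C_j\|+\epsilon w_j .
$$
A *candidate* is a pair $(M,q)$ in which $1\le M\le K$ and $q\le\min(p-d,n)$ is one of $1,2,4,\dots$. Its estimate $\hat V$ keeps those rows of $Y_M$ that satisfy
$$
\|(Y_M)_{j\cdot}\|^2>\tau\big\{\operatorname{tr}\hat C_j+(1+3\epsilon)\,\psi(q)\,\sigma_j^2\big\} \tag{7}
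$$
and sets the others to zero. Here $\tau$ refers to the main segment and lag $M$. If the set $T$ of kept rows has $w(T)>3q$, set $\hat V=0$ instead.

### 3.4 The Algorithm

Let $\mathcal G$ consist of the points of $J^{-4}\mathbb Z$ within distance $2/J$ of $\Omega$. For large $n$ it has at most $J^4$ points.

1. At each $\omega\in\mathcal G$, carry out Sections 3.1–3.3 and select a candidate by the rule in Section 5. Let $\tilde\Pi(\omega)$ be a rank-$d$ projector whose range contains that of the selected $\hat V$.
2. For $\omega\in\Omega$, let $\omega'$ be the nearest point of $\mathcal G$. Interpolate $\tilde\Pi$ at the nodes $\omega'+iJ^{-2}$, $|i|\le J$, by a polynomial of degree at most $2J$. Let $\check\Pi(\omega)$ be its value at $\omega$.
3. Output the projector $\hat\Pi(\omega)$ onto $d$ leading eigenvectors of $\check\Pi(\omega)$.

The computation consists of linear algebra and $O(\log^6n)$ semidefinite programs of size polynomial in $p$, which we treat as solved exactly.

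## 4 Theoretical Analysis

The result is expressed through the following quantities.

- **Free rows:** $k=s-d$, $\ L=\log\{(p-d)/k\}$ and $\psi=\psi(k)$.
- **Critical lag:** $M_*=\{\log(n/s)/(2c_1)\}^{1/\gamma_1}$, with $c_1,\gamma_1$ as in Assumption 2.
- **Optimal squared error:**
$$
\mathcal R_n=\frac{4\kappa}{(1-\kappa)^2}\,\Big\{\frac{\log(n/s)}{2c_1}\Big\}^{1/\gamma_1}\,\frac{(s-d)\,\psi}{n}.
$$

### 4.1 Model Assumptions

Fix $\kappa\in(0,1)$, $\gamma_1\ge1$ and $\delta,c_1,c_2,\gamma_2>0$. Let $\mathcal M$ be the class of centered, weakly stationary series that satisfy the following.

**Assumption 1.** At each $\omega\in\Omega$, the principal subspace is $s$-sparse, $\lambda_d(\omega)-\lambda_{d+1}(\omega)\ge\delta$, and $\lambda_{d+1}(\omega)\le\kappa\lambda_d(\omega)$.

**Assumption 2.** For $h\ge1$, $\alpha(h)\le\exp(-c_1h^{\gamma_1})$. Here $\alpha(h)$ is the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over all $t$, all $E\in\sigma(X(r):r\le t)$ and all $E'\in\sigma(X(r):r\ge t+h)$.

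**Assumption 3.** $\mathbb P(|v^\dagger X(t)|\ge x)\le2\exp(-c_2x^{\gamma_2})$ for all $t$, all $x\ge0$ and all unit $v\in\mathbb C^p$.

Assumptions 2 and 3 imply that $\|f(\omega)\|\le C_0$ for a constant $C_0$. The gap condition therefore implies the ratio condition with $\kappa=1-\delta/C_0$, and $\kappa$ is introduced only to state the constant. Taking $\Omega=[0,1/2]$, the class contains the model of Namdari et al. (2024). Nothing is required of the eigenstructure outside $\Omega$.

**Theorem 1.** *Let $1\le d<s\le p$ depend on $n$ in such a way that*
$$
s^2\log^{17}(pn)\le n,\qquad \log p\le n^{o(1)},\qquad \frac{d+L}{\log\log n}\to\infty. \tag{8}
$$

*(I) There is a constant $C_\kappa$, depending only on $\kappa$, such that for each fixed $\epsilon\in(0,1/10)$ the estimator of Section 3 satisfies*
$$
\sup_{\mathcal M}\ \mathbb P\Big\{\sup_{\omega\in\Omega}\|\hat\Pi(\omega)-\Pi(\omega)\|_F^2>(1+C_\kappa\epsilon)\,\mathcal R_n\Big\}\to0 .
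$$

*(II) Suppose that $\gamma_2\le2$ and $\delta\le\frac18(1-\kappa)\{(\log 2)/c_2\}^{2/\gamma_2}$. Then for every $\epsilon>0$,*
$$
\inf_{\hat\Pi}\ \sup_{\mathcal M}\ \mathbb P\Big\{\sup_{\omega\in\Omega}\|\hat\Pi(\omega)-\Pi(\omega)\|_F^2>(1-\epsilon)\,\mathcal R_n\Big\}\to1 ,
$$
*where the infimum is over all estimators, including those that know the parameters of $\mathcal M$.*

The order of $\mathcal R_n$ is $(s-d)(d+L)(\log n)^{1/\gamma_1}/n$. This improves on (1) by a factor of order at least
$$
\min(d,\log p)\,(\log n)^{2-1/\gamma_1}.
$$
Part (II) shows that no further improvement is possible, even in the constant. Its extra conditions ensure that $\mathcal M$ contains Gaussian series. It is proved at a single frequency, which can be taken to be $1/2$ when $\Omega=[0,1/2]$, so it also applies to the maximum over Fourier frequencies.

When $d=o(L)$, we have $\psi\sim2L/\beta$. Including $0$ or $1/2$ in the band then doubles the squared error. For example, if $d$ is fixed, $\gamma_1=1$, $s\asymp n^a$ and $p\asymp n^b$ with $0<a<\min(b,1/2)$, then
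$$
\mathcal R_n\sim\frac{4\kappa(1-a)(b-a)}{\beta c_1(1-\kappa)^2}\cdot\frac{s\log^2n}{n}.
$$
The tail parameters never enter $\mathcal R_n$.

The first condition in (8) is stronger, by logarithmic factors, than the requirement $n\gtrsim s^2\log p$ of the Fantope step in Namdari et al. (2024). Their bound on the exceptional probability, however, contains a term $(6p)^sMn\exp\{-c(ns\log p)^{\gamma/2}\}$ with $1/\gamma=1/\gamma_1+2/\gamma_2$. For $\gamma_1=1$ and $\gamma_2=2$, this term is small only when $n\gtrsim(s\log p)^3$. The last condition in (8) follows from the first whenever $p\ge n$.

## 5 Tuning Parameter Selection

The lag and the sparsity are selected together, by combining hold-out validation with the ordering idea of Lepski (1990). List the candidates as $(M_a,q_a)$, $a=1,2,\dots$, in nondecreasing order of the penalty
$$
P_a=\epsilon M_aq_a\psi(q_a)/n .
$$
Let $\hat V_a$ be the corresponding estimates, and put $M_b^+=\max_{a\le b}M_a$. Select the first index $\hat a=a$ for which
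$$
\|\hat V_a-Y'_{M_b^+}\|_F^2\le\|\hat V_b-Y'_{M_b^+}\|_F^2+P_b\qquad\text{for all }b>a. \tag{9}
$$
The last index always qualifies.

Each comparison in (9) involves the validation noise in only one direction, whereas the error being minimized has about $k\psi$ degrees of freedom. This is why selection does not affect the constant.

## 6 Discussion

Theorem 1 gives the exact uniform error of sparse frequency-domain PCA under exponential mixing, and shows that it can be reached adaptively in polynomial time. The estimator is designed to prove attainability. Its logarithmic factors are too conservative for short records, and we make no claim about its numerical performance, or about whether the algorithm of Namdari et al. (2024) attains $\mathcal R_n$. The theorem does not cover $s$ beyond $\sqrt n$, bounded $d+L$, or $\log p$ growing as a power of $n$. For tails lighter than Gaussian, only the upper bound is proved.

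## Appendix A: Proofs

Sections A.1 and A.2 prove the two parts of the theorem. The probabilistic lemmas are in Section A.3, which does not depend on A.1 or A.2. Standard facts (B1)–(B4) are listed in Section A.4.

Throughout, $n$ is large. Constants $c,C>0$ may depend on the model constants, $\Omega$ and $\epsilon$. All $o(\cdot)$ terms are deterministic and uniform over $\mathcal M$, frequencies and indices. The constant in $O(\epsilon)$ depends only on $\kappa$.

For an estimate (3), write $N=\tau^{-1/2}(\hat f-\mathbb E\hat f)$. The symbol $\mathbb E^\circ$ denotes expectation over the marginal law of the segment in use, with all quantities computed from earlier segments held fixed. Lemma 11 lets us use $\mathbb E^\circ$ in Markov's inequality.

### A.1 Proof of Theorem 1, Part (I)

**Lemma 1.** *For $\omega\in\Omega$, $\Pi$ extends analytically to the complex disc $|z-\omega|\le c$, where $\|\Pi(z)\|\le C$. On the real $c$-neighborhood of each interval of $\Omega$, all nonzero rows of $\Pi$ lie in one set $S$ of size $s$. On $\mathcal G$, $\lambda_d-\lambda_{d+1}\ge\delta/2$ and $\lambda_{d+1}/\lambda_d\le\kappa+o(1)$.*

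*Proof.* By Lemma 8, $f$ is analytic, bounded and Lipschitz on a strip of fixed width. Take a contour of bounded length that encloses $\lambda_1(\omega),\dots,\lambda_d(\omega)$ and stays at distance at least $\delta/2$ from the spectrum of $f(\omega)$. The integral $(2\pi\mathrm i)^{-1}\oint\{\lambda I-f(z)\}^{-1}d\lambda$ gives the extension.

On the neighborhood of an interval, each $\Pi_{jj}$ is real analytic. It therefore either vanishes identically or has countably many zeros. Applying Assumption 1 at a point of the interval outside these countable sets gives $S$. The last claim follows from Weyl's inequality. ∎

On a short segment, $\tau\le CJ^5/n$, and the bias is at most $CJ^3/n$ by Lemma 8. For fixed unit vectors $u,v$, (24) with $r=\lceil\ell\rceil$ thus gives $\|v^\dagger(\hat f-f)u\|_{L^{2r}}\le C\rho/\ell$. By Lemma 11, if $u$ and $v$ are computed from earlier segments, then
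$$
|v^\dagger(\hat f-f)u|\le\rho\|u\|\|v\| \tag{10}
$$
except with probability $(C/\ell)^{2\ell}+e^{-\sqrt n}$.

Let $\mathcal E$ be the event that (10) holds, at all points of $\mathcal G$, for the following pairs:

- pairs of coordinate vectors, in (4);
- columns of $Q$ or $U$ against columns of $U$, in the rest of Section 3.1;
- columns of $Q$ against columns of $A_i$, in (5);
- the pairs $(A_ie_j,A_{i'}e_j)$, in Section 3.3.

There are at most $Cp^2J^8$ such pairs, so $\mathbb P(\mathcal E)\to1$. The event $\mathcal E$ depends only on the short segments. In Lemmas 2–6 we fix $\omega\in\mathcal G$ and work on $\mathcal E$.

We first record some algebra. Let $U$ be orthonormal with $\|UU^\dagger-\Pi\|_F=o(1)$, and let $V$ be the basis of the range of $\Pi$ with $U^\dagger V=I$. Put
$$
\Delta=V-U,\qquad H=QfQ,\qquad \Lambda_V=U^\dagger fV .
$$
Then $\Delta=Q\Delta$. The singular values of $\Delta$ are the tangents of the principal angles between the two subspaces, so $\|UU^\dagger-\Pi\|_F=(\sqrt2+o(1))\|\Delta\|_F$. Multiplying $fV=V\Lambda_V$ by $Q$ gives
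$$
QfU=\Delta\Lambda_V-H\Delta. \tag{11}
$$
Since $V^\dagger V\succeq I$, any rank-$d$ projector $P$ and any $W$ with $PW=W$ satisfy
$$
\|P-\Pi\|_F^2=2\|(I-P)\Pi\|_F^2\le2\|(I-P)V\|_F^2\le2\|W-V\|_F^2. \tag{12}
$$

**Lemma 2.** *For the final pilot, $\|\Delta\|_F\le C\rho\sqrt{kd}$, and $\Delta$ has at most $Cs$ nonzero rows. Moreover,*
$$
w(S)\le k+o(1),\quad c\le\|\Lambda^{-1}\|\le C,\quad \|H\|\|\Lambda^{-1}\|\le\kappa+o(1),\quad \|\Lambda-\Lambda_V\|\le Cs\rho. \tag{13}
$$

*Proof.* We begin with the argument of Vu et al. (2013). In an eigenbasis of $f$, the diagonal entries of $\hat P$ lie in $[0,1]$ and sum to $d$. Hence
$$
\langle f,\Pi-\hat P\rangle\ge\tfrac\delta2\big(d-\langle\Pi,\hat P\rangle\big)\ge\tfrac\delta4\|\hat P-\Pi\|_F^2 .
$$
By (4) and (10), the left side is at most
$$
\rho\big(\|\hat P-\Pi\|_{1,1}+\|\Pi\|_{1,1}-\|\hat P\|_{1,1}\big)\le2\rho s\|\hat P-\Pi\|_F .
$$
Passing to a nearest rank-$d$ projector at most doubles the error. So the first iterate has $\|\Delta\|_F\le Cs\rho=o(1)$.

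Consider any iterate with $\|\Delta\|_F\le Cs\rho$. We have $\sum_{j\notin S}(1-w_j)=\|U_{S^c\cdot}\|_F^2\le\|\Delta\|_F^2$ and $\sum_jw_j=p-d$. Thus $w(S)\le k+o(1)$, and $w_j\ge1/2$ outside $S$. Also
$$
\|H\|\le\lambda_{d+1}+o(1),\qquad U^\dagger fU\succeq(\lambda_d-o(1))I,\qquad \|\Lambda-U^\dagger fU\|\le d\rho .
$$
This proves (13) for that iterate.

Write $W=U+Q\hat fU\Lambda^{-1}$. By (10) and (11), row $j$ of $W$ is within $\nu\sqrt{w_j}$ of row $j$ of $V+D$, where
$$
D=\{\Delta(\Lambda_V-\Lambda)-H\Delta\}\Lambda^{-1},\qquad \|D\|_F\le(\kappa+o(1))\|\Delta\|_F .
$$
After shrinkage,
$$
\|W'_{j\cdot}\|\le(\|D_{j\cdot}\|-\nu\sqrt{w_j})_+\quad(j\notin S),\qquad \|W'_{j\cdot}-V_{j\cdot}\|\le\|D_{j\cdot}\|+3\nu\sqrt{w_j}\quad(j\in S).
$$
Hence $\|W'-V\|_F\le\|D\|_F+3\nu\sqrt{w(S)}$, and $W'$ has full rank. By (12), the next iterate satisfies
$$
\|\Delta_{\rm new}\|_F\le\tfrac{1+\kappa}2\|\Delta\|_F+C\rho\sqrt{kd}.
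$$
Since $\sqrt{kd}\le s$, a bound of order $s\rho$ persists by induction. Since $K=J^2$, the last two iterates have $\|\Delta\|_F\le C\rho\sqrt{kd}$. The last $W'$ then has at most $2\|D\|_F^2/\nu^2\le Ck$ nonzero rows outside $S$. ∎

Let $M_0=\lceil(1+\epsilon)M_*\rceil$. Then $M_0\asymp(\log n)^{1/\gamma_1}$, so $M_0\le K$.

**Lemma 3.** *We have $\|A_i\|\le\|H\|^i$ and $\|A_ie_j\|\le\|H\|^i\sqrt{w_j}$. For $M_0\le M\le K$,*
$$
Y_M=V+\sqrt\tau\,Z+R,\qquad Z=\sum_{i=0}^KA_i^\dagger NU\Lambda^{-i-1},
$$
*where, uniformly over sets $T$ of rows,*
$$
\|R_{T\cdot}\|_F^2=o\big(\{w(T)+k\}\,d/n\big). \tag{14}
$$
*The same expansion holds for $Y_M'$.*

*Proof.* By (10), $HA_i$ is feasible in (5), so $\|A_{i+1}\|\le\|H\|\|A_i\|$. The column bound follows from $A_i=A_iQ$. As $A_{i+1}$ and $HA_i$ are both feasible,
$$
\|(A_{i+1}-HA_i)e_j\|_\infty\le2\rho\|H\|^i\sqrt{w_j}. \tag{15}
$$
Insert (11) into (6) and telescope. This gives $R=R_1+R_2+R_3$, with
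$$
\begin{aligned}
R_1&=\sum_{i<K}(A_{i+1}-HA_i)^\dagger\Delta\Lambda^{-i-1},\\
R_2&=\sum_{i\le K}A_i^\dagger\Delta(\Lambda_V-\Lambda)\Lambda^{-i-1}-(HA_K)^\dagger\Delta\Lambda^{-K-1},\\
R_3&=\sum_{i\le K}A_i^\dagger(\mathbb E\hat f-f)U\Lambda^{-i-1}.
\end{aligned}
$$
By (13), each sum is dominated by a convergent geometric series.

Lemma 2 gives $\sum_j\|\Delta_{j\cdot}\|\le Cs\rho\sqrt d$. By (15), row $j$ of $R_1$ therefore has norm at most $Cs\rho^2\sqrt{dw_j}$. By Lemma 2 again, $\|R_2\|_F\le Cs\rho^2\sqrt{kd}$. Both terms satisfy (14), because $s^2\rho^4\le1/(n\ell)$ by (8).

Lemma 8 gives $\|R_3\|^2\le C(s/n)^{1+\epsilon/2}+Cn^{-2}=o(s/n)$. Since $R_3=QR_3$ has $d$ columns,
$$
\|(R_3)_{T\cdot}\|_F^2\le\min\{d,w(T)\}\,\|R_3\|^2 .
$$
Finally, $s\min\{d,w(T)\}\le d\{k+w(T)\}$. ∎

Let $q_0$ be the power of two with $q_0\le k<2q_0$, and let $a_0$ index the candidate $(M_0,q_0)$. Put $\psi_0=\psi(q_0)$. Since $\varphi'\ge1/2$ on $[1,\infty)$, we have $\psi\le\psi_0\le\psi+C$. By (8), $\psi_0/\log J\to\infty$.

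Lemmas 4 and 5 concern this candidate. Rows with $w_j=0$ are reproduced without error by (6) and (7), and we omit them. For the other rows, define
$$
z_j=\frac{Z_{j\cdot}}{\sigma_j\sqrt{\psi_0}},\qquad
\theta_j=\frac{V_{j\cdot}}{\sigma_j\sqrt{\tau\psi_0}},\qquad
\zeta_j=\frac{R_{j\cdot}}{\sigma_j\sqrt{\tau\psi_0}},\qquad
t_j=\frac{\operatorname{tr}\hat C_j}{\sigma_j^2\psi_0}.
$$
Rule (7) keeps row $j$ exactly when $\|\theta_j+z_j+\zeta_j\|^2>t_j+1+3\epsilon$.

**Lemma 4.** *We have $\epsilon w_j\le\sigma_j^2\le\{\kappa/(1-\kappa)^2+2\epsilon\}w_j$ and $-o(1)\le t_j\le1$. Let $r=\lceil6\log J\rceil$. There are integers $1\le r_j\le\ell^2$, determined by the short segments, such that*
$$
F_j=\Big(\frac{\|z_j\|^2}{t_j+1+2\epsilon}\Big)^{r_j},\qquad
G_j=\Big(\frac{\|z_j\|^2-t_j}{\epsilon}\Big)^{2r}+\Big(\frac{\Re\langle\theta_j,z_j\rangle}{\epsilon\|\theta_j\|}\Big)^{2r}
$$
*satisfy $\mathbb E^\circ F_j\le e^{-L}J^{-5}$ and $\mathbb E^\circ G_j\le J^{-5}$. Here $0/0=0$.*

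*Proof.* **Covariance.** For a unit $x\in\mathbb C^d$, put $v_i=A_ie_j$ and $u_i=U\Lambda^{-i-1}x$. Then $Z_{j\cdot}x=\sum_iv_i^\dagger Nu_i$, with $\sum_i\|u_i\|\|v_i\|\le C\sqrt{w_j}$.

We apply Lemma 9, whose coefficient $\chi$ satisfies $|\chi|\,\|Q\bar f\bar U\|=o(1)$. Indeed, if $|\sin2\pi\omega|\ge M_0^{-1/2}$, then $\chi=o(1)$. Otherwise $\|\bar f-f\|=o(1)$, so $\|\bar\Pi-\Pi\|=o(1)$ by the contour formula. In that case $\|Q\bar f\bar U\|=\|(I-\Pi)f\Pi\|+o(1)=o(1)$.

Since $\|U^\dagger fU-\Lambda\|=o(1)$, Lemma 9 now gives
$$
\mathbb E^\circ|Z_{j\cdot}x|^2=x^\dagger C_jx+o(w_j),\qquad C_j=\sum_{i,i'}(v_i^\dagger Hv_{i'})\Lambda^{-i-i'-1}.
$$
If $\beta=2$, then $\chi=o(1)$. As $\|QfU\|=o(1)$, Lemma 9 then also gives $\mathbb E^\circ(Z_{j\cdot}x)^2=o(w_j)$.

By Lemma 3 and (13), $\|C_j\|\le\{\kappa/(1-\kappa)^2+o(1)\}w_j$. By (10), $\|\hat C_j-C_j\|\le C\rho w_j$. These prove the bounds on $\sigma_j$. They also show that $Z_{j\cdot}/\sigma_j$, viewed in $\mathbb R^{2d}$, has a covariance matrix $\Sigma$ under $\mathbb E^\circ$ with
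$$
\|\Sigma\|\le1/\beta,\qquad \operatorname{tr}\Sigma\le d,\qquad \operatorname{tr}\Sigma=\psi_0\{t_j+o(1)\}. \tag{16}
$$
This gives $t_j\ge-o(1)$, while $t_j\le d/\psi_0\le1$ by definition. Lemma 10 applies to $Z_{j\cdot}/\sigma_j$. Let $\Xi=\|\Sigma^{1/2}g\|$ as in that lemma.

**The bound for $F_j$.** For $0<\lambda<\beta/2$, convexity of $\varphi$ and (16) give
$$
\log\mathbb E e^{\lambda(\Xi^2-\operatorname{tr}\Sigma)}=\tfrac12\operatorname{tr}\varphi(-2\lambda\Sigma)\le\tfrac{\beta d}2\varphi(-2\lambda/\beta).
$$
Take $\lambda=\beta\psi_0/\{2(d+\psi_0)\}\in[1/4,1)$ and $u=\operatorname{tr}\Sigma+\psi_0$. Then
$$
\mathbb E e^{\lambda(\Xi^2-u)}\le e^{-L_0},\qquad L_0=\tfrac{\beta d}2\varphi(\psi_0/d)\ge L,\qquad L_0\asymp\lambda u\asymp\psi_0 .
$$
Let $r_j=\lfloor\min(\lambda u,\ell^2)\rfloor$. Since $L\le\ell$, we have $L\le Cr_j$. Also $r_j/\log J\to\infty$. The inequality $y\le e^{y-1}$ and Jensen's inequality yield
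$$
\mathbb E(\Xi^2/u)^{r_j}\le\mathbb E e^{r_j(\Xi^2-u)/u}\le e^{-L_0r_j/(\lambda u)}\le Ce^{-L}.
$$
By Lemma 10 and Minkowski's inequality,
$$
\big(\mathbb E^\circ\|Z_{j\cdot}/\sigma_j\|^{2r_j}\big)^{1/(2r_j)}\le\sqrt u\,(Ce^{-L})^{1/(2r_j)}+n^{-1/7}\sqrt{2d+2r_j}\le(1+o(1))\sqrt u\,e^{-L/(2r_j)} .
$$
As $u/\psi_0=t_j+1+o(1)$, we obtain $\mathbb E^\circ F_j\le e^{-L-cr_j}\le e^{-L}J^{-5}$.

**The bound for $G_j$.** For $i\le2r$, we have $\mathbb E\|g\|^{2i}\le(2d+2i)^i\le(3\psi_0)^i$. By Lemma 10, the $i$th moments of $\|z_j\|^2$ and $\Xi^2/\psi_0$ therefore differ by at most $C^rn^{-1/7}$. By (B4) and (16),
$$
\|\Xi^2/\psi_0-t_j\|_{L^{2r}}\le C(\sqrt{dr}+r)/\psi_0+o(1)=o(1).
$$
Expanding the power, the first term of $G_j$ has mean at most $o(1)^{2r}+C^rn^{-1/7}\le J^{-6}$. By (24), the second term has mean at most $(Cr/\psi_0)^r\le J^{-6}$. ∎

**Lemma 5.** *Outside an event of probability $o(J^{-4})$, $\ \|\hat V_{a_0}-V\|_F^2\le(1+O(\epsilon))\mathcal R_n/2$.*

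*Proof.* Note that $\sum_jw_j=ke^L$. By Lemmas 4 and 11 and Markov's inequality,
$$
\sum_jw_jF_j+\sum_{j\in S}w_jG_j\le kJ^{-1/2} \tag{17}
$$
except with probability $CJ^{-9/2}$.

Let $T_0=\{j:\|\zeta_j\|>\epsilon/5\}$. By (14),
$$
w(T_0)\le C\sum_{j\in T_0}w_j\|\zeta_j\|^2=o\big(w(T_0)+k\big),
$$
so both $w(T_0)$ and the sum are $o(k)$. Let $T_1$ consist of $T_0$, the rows with $F_j>1$, and the rows of $S$ with $G_j>1$. Together with (17), we get
$$
\sum_{j\in T_1}w_j\big(1+F_j+\|\zeta_j\|^2\big)=o(k). \tag{18}
$$

Write the squared error of row $j$ under rule (7) as $\tau\psi_0\sigma_j^2E_j$. Thus $E_j=\|z_j+\zeta_j\|^2$ if the row is kept, and $E_j=\|\theta_j\|^2$ otherwise. There are three cases.

- If $j\in T_1$, then $E_j\le C(1+F_j+\|\zeta_j\|^2)$. This holds because $\|z_j\|^2\le4\max(1,F_j)$, and a deleted row has $\|\theta_j+z_j+\zeta_j\|\le2$.
- If $j\notin S\cup T_1$, then $\theta_j=0$ and $\|z_j+\zeta_j\|^2\le t_j+1+3\epsilon$. The row is deleted and $E_j=0$.
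- If $j\in S\setminus T_1$, then $|\|z_j\|^2-t_j|\le\epsilon$ and $|\Re\langle\theta_j,z_j\rangle|\le\epsilon\|\theta_j\|$. A kept row has $E_j\le1+O(\epsilon)$. A deleted row has $\|\theta_j+z_j\|^2\le t_j+1+4\epsilon$, so $\|\theta_j\|^2\le1+5\epsilon+2\epsilon\|\theta_j\|$. Again $E_j\le1+O(\epsilon)$.

The kept rows have total weight at most $w(S)+w(T_1)\le3q_0$, so the estimate is not reset to zero. Summing over rows and using (13), (18) and Lemma 4,
$$
\|\hat V_{a_0}-V\|_F^2\le(1+O(\epsilon))\frac{\kappa}{(1-\kappa)^2}\,\tau\psi_0k .
$$
Finally, $\tau\le(1+O(\epsilon))2M_*/n$ and $\psi_0\sim\psi$. ∎

**Lemma 6.** *The conclusion of Lemma 5 also holds for $\hat V_{\hat a}$.*

*Proof.* Put $\mathcal L_a=\|\hat V_a-V\|_F^2$. Let $a<b$ and $b\ge a_0$. Then $M_b^+\ge M_0$, so Lemma 3 applies to $Y'_{M_b^+}$. We claim that, simultaneously for all such pairs,
$$
\big|\langle\hat V_a-\hat V_b,\ Y'_{M_b^+}-V\rangle\big|\le o(1)\sqrt{P_b}\,\|\hat V_a-\hat V_b\|_F \tag{19}
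$$
outside an event of probability $o(J^{-4})$.

The difference $\hat V_a-\hat V_b$ is supported on a set $T$ with $w(T)\le3q_a+3q_b$. Since $P_a,P_{a_0}\le P_b$, (14) gives $\|R_{T\cdot}\|_F^2=o(P_b)$.

For the noise, let $E$ be this difference scaled to unit Frobenius norm. Then $\langle E,Z\rangle=\operatorname{tr}(BN)$, where $B=\sum_iU\Lambda^{-i-1}E^\dagger A_i^\dagger$ has rank at most $d$ and $\|B\|_F\le C$. By (24) with $r=\lceil6\log J\rceil$,
$$
\big(\mathbb E^\circ|\sqrt\tau\langle E,Z\rangle|^{2r}\big)^{1/r}\le C(M_b^++d)\log J/n .
$$
The right side is $o(P_b)$, for two reasons. Every candidate has $q\psi(q)\ge c\{d+\log(p-d)\}\ge c\psi$, so $nP_b\ge cM_b^+\psi$, and $\psi/\log J\to\infty$. Also $nP_b\ge nP_{a_0}\ge cM_0d$, and $M_0/\log J\to\infty$.

Markov's inequality and Lemma 11 now give (19) with failure probability at most $2e^{-2r}\le2J^{-12}$ per pair. There are $O(J^6)$ pairs, so the claim follows.

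By (19), the difference of the two squared norms in (9) equals
$$
\mathcal L_a-\mathcal L_b+o(\mathcal L_a+\mathcal L_b+P_b). \tag{20}
$$
Let $b_0$ minimize $\mathcal L_b+(1-\epsilon)P_b$ over $b\ge a_0$. By Lemma 5, $\mathcal L_{b_0}\le CP_{a_0}$. For $b>b_0$ we have $\mathcal L_{b_0}-\mathcal L_b\le(1-\epsilon)P_b$. So (20) with $a=b_0$ is at most
$$
(1-o(1))(\mathcal L_{b_0}-\mathcal L_b)+o(P_b)\le P_b .
$$
Thus $b_0$ satisfies (9), and $\hat a\le b_0$. If $\hat a<b_0$, apply (9) and (20) to the pair $(\hat a,b_0)$. In either case,
$$
\mathcal L_{\hat a}\le(1+o(1))(\mathcal L_{b_0}+P_{b_0})\le\frac{1+o(1)}{1-\epsilon}(\mathcal L_{a_0}+P_{a_0}).
$$
Since $P_{a_0}=O(\epsilon)\mathcal R_n$, the lemma follows. ∎

*Completion of the proof of Part (I).* By Lemma 6, (12) and a union bound over $\mathcal G$, with probability tending to one,
$$
\max_{\omega\in\mathcal G}\|\tilde\Pi(\omega)-\Pi(\omega)\|_F^2\le(1+O(\epsilon))\mathcal R_n .
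$$
Fix $\omega\in\Omega$ and put $x=J^2(\omega-\omega')$, so that $|x|\le J^{-2}$. The Lagrange weights satisfy $l_0=\prod_{h=1}^J(1-x^2/h^2)\in[0,1]$ and, for $i\ne0$,
$$
|l_i|=\frac{|x|}{|x-i|}\cdot\frac{\prod_{h=1}^J(h^2-x^2)}{(J+i)!\,(J-i)!}\le2|x| .
$$
Hence $\sum_i|l_i|\le1+4/J$.

Interpolation reproduces the Taylor polynomial of $\Pi$ of degree $2J$ at $\omega$. By Lemma 1 and Cauchy's estimates, the interpolation error for $\Pi$ itself has Frobenius norm at most $C\sqrt s\,(C/J)^{2J+1}=o(1/n)$. Therefore
$$
\eta:=\|\check\Pi(\omega)-\Pi(\omega)\|_F\le(1+O(\epsilon))\sqrt{\mathcal R_n}=o(1).
$$
Let $\phi$ equal $0$ on $(-\infty,\eta]$, equal $1$ on $[1-\eta,\infty)$, and be linear in between. Then $\phi(\Pi)=\Pi$ and, by Weyl's inequality, $\phi(\check\Pi)=\hat\Pi$. By (B3), $\|\hat\Pi(\omega)-\Pi(\omega)\|_F\le\eta/(1-2\eta)$. This holds for all $\omega\in\Omega$ on the same event. ∎

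### A.2 Proof of Theorem 1, Part (II)

Fix $\epsilon\in(0,1/10)$ and put $D=\beta d$. Let $\Theta$ be a $(p-d)\times d$ matrix, real if $\beta=1$ and complex if $\beta=2$. Identify its rows with vectors $\theta_j\in\mathbb R^D$.

**Lemma 7.** *Suppose that independent $y_j\sim\mathcal N(\theta_j,I_D)$ are observed. There is a prior on matrices with at most $k$ nonzero rows, $\|\Theta\|_F^2\le Ck\psi$ and $\|\Theta\|^2\le Cs\ell$, under which every randomized estimator satisfies*
$$
\mathbb P\big\{\|\hat\Theta-\Theta\|_F^2\le(1-4\epsilon)\beta k\psi\big\}\le e^{-ck\psi}. \tag{21}
$$

*Proof.* We first ignore the two norm constraints.

**Case $\psi=d$.** Give the first $k$ rows independent $\mathcal N(0,\epsilon^{-1}I_D)$ laws, and set the others to zero. The posterior is Gaussian with covariance $(1+\epsilon)^{-1}I_{kD}$. Among balls of a given radius, the one centered at its mean has the largest mass. The probability in (21) is thus at most $\mathbb P\{\chi^2_{kD}\le(1-3\epsilon)kD\}\le e^{-ckD}$.

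**Case $\psi>d$.** Put $x=\psi/d$, so that $L=\frac D2\varphi(x)\asymp\psi$. We use the independent-blocks prior familiar from sparse normal means (Johnstone, 2019). Form $k$ disjoint blocks of $b=\lfloor e^L\rfloor$ rows. Independently in each block, choose one row uniformly and draw it uniformly from the sphere of squared radius $a^2=(1-2\epsilon)Dx$. All other rows are zero.

Say that an estimator *succeeds* on a block if its squared error there is at most $(1-\epsilon)a^2$. In that event, the estimate has norm at most $2a$ on the block and at least $\epsilon a/2$ on the chosen row. The chosen row then belongs to a data-determined list of at most $16/\epsilon^2$ rows.

Let $\mu_1$ be the marginal law of the observation in the chosen row, and let $\mu_0=\mathcal N(0,I_D)$. The likelihood ratio $e^{-a^2/2}\,\mathbb E_\theta\cosh\langle\theta,y\rangle$ is increasing in $\|y\|$. Put $u=D\{1+(1-\epsilon)x\}$. Gaussian and chi-square tail bounds give $\mu_1(\|y\|^2>u)\le e^{-c\psi}$. Integrating the chi-square density over $[u,u+1]$ and using Stirling's formula gives
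$$
\mu_0(\|y\|^2>u)\ge\frac cu\exp\Big\{-\frac D2\varphi\big((1-\epsilon)x\big)\Big\}\ge\frac cu\,e^{-(1-\epsilon)L}.
$$
By monotonicity, the likelihood ratio is at most $Cue^{(1-\epsilon)L}$ on $\{\|y\|^2\le u\}$. Changing measure to pure noise on the block, any such list contains the chosen row with probability at most
$$
e^{-c\psi}+Cue^{(1-\epsilon)L}\,\frac{16}{\epsilon^2b}\le e^{-c'\psi}.
$$

Let $\Upsilon_i$ be the largest posterior probability of a list of this size in block $i$. The $\Upsilon_i$ are independent, and we have just shown that $\mathbb E\Upsilon_i\le e^{-c'\psi}$. The posterior factorizes over blocks. Any estimator therefore succeeds on all blocks in a given set $\mathcal A$ with probability at most $\mathbb E\prod_{i\in\mathcal A}\Upsilon_i\le e^{-c'\psi|\mathcal A|}$. The event in (21) requires at least $\epsilon k$ successes, so its probability is at most $2^ke^{-c'\epsilon k\psi}\le e^{-ck\psi}$.

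**Norm constraints.** Under both priors, $\mathbb E\|\Theta\|_F^2\le Ck\psi$ and
$$
\mathbb E\|\Theta\|\le C\sqrt{\psi/d}\,(\sqrt k+\sqrt D)\le C\sqrt{s\ell}.
$$
For the Gaussian prior this is (B4). For the spherical prior it follows by Jensen's inequality, on conditioning a Gaussian matrix on the directions of its rows. For large $C$, the constraints thus hold with prior probability at least $1/2$. Conditioning on them at most doubles the probability in (21). ∎

*Proof of Part (II).* **Construction.** Choose $\omega_0\in\Omega$, with $\omega_0\in\{0,1/2\}$ if $\beta=1$. Put
$$
M_1=\lfloor(1-\epsilon)M_*\rfloor,\qquad \varsigma^2=\frac{(1-\epsilon)\kappa(2M_1+1)}{\beta n},\qquad B_h=\frac{\beta\varsigma}{2M_1+1}\,\Re\big(\Theta e^{2\pi\mathrm i\omega_0h}\big)\quad(|h|\le M_1).
$$
Let $B(\omega)=\sum_{|h|\le M_1}B_he^{-2\pi\mathrm i\omega h}$. On the support of the prior of Lemma 7,
$$
b_n:=\sup_\omega\|B(\omega)\|\le n^{o(1)}\sqrt{s/n},\qquad n\sum_h\|B_h\|_F^2\le Ck\psi,\qquad \|B(\omega_0)/\varsigma-\Theta\|_F=o(\sqrt{k\psi}). \tag{22}
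$$
Let $X=(X^{(1)},X^{(2)})$ be the real stationary Gaussian series with spectral density
$$
f_\Theta(\omega)=\begin{pmatrix}I_d&B(\omega)^\dagger\\ B(\omega)&\kappa I_{p-d}\end{pmatrix}.
$$

**Membership.** We check that $\sqrt a\,X\in\mathcal M$ for $a=\delta/(1-\kappa)$. This known scaling does not affect the estimation problem.

Interlacing gives $\lambda_d(f_\Theta)\ge1$ and $\lambda_{d+1}(f_\Theta)\le\kappa$. Each zero row of $\Theta$ gives a coordinate eigenvector with eigenvalue $\kappa$, so the principal subspace is $s$-sparse. Thus Assumption 1 holds.

The series is $M_1$-dependent. Its spectral density is at least $\kappa I/2$ and is within $b_n$ of a constant matrix. Linear functionals of disjoint sets of times therefore have correlation at most $2b_n/\kappa$. By (B2), for $1\le h\le M_1$,
$$
\alpha(h)\le2b_n/\kappa\le(s/n)^{(1-\epsilon)/2}\le e^{-c_1M_1^{\gamma_1}} .
$$
Thus Assumption 2 holds.

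The covariance of $\sqrt aX(t)$ has norm at most $2a$, so $\mathbb P(|\sqrt a\,v^\dagger X(t)|\ge x)\le2e^{-x^2/(8a)}$. The conditions on $\delta$ and $\gamma_2$ give $x^2/(8a)\ge c_2x^{\gamma_2}$ whenever $c_2x^{\gamma_2}\ge\log2$. For smaller $x$, Assumption 3 is trivial.

**Reduction to estimating $\Theta$.** A singular value decomposition of $B=B(\omega_0)$ shows that the lower left block of $\Pi(\omega_0)$ is
$$
B\{(1-\kappa)^2I+4B^\dagger B\}^{-1/2}.
$$
Given any estimator, which we may take to be Hermitian, let $\hat\Theta$ be $(1-\kappa)/\varsigma$ times its lower left block at $\omega_0$. Let $E$ be the event in (21). Outside $E$, (22) gives
$$
\|\hat\Pi(\omega_0)-\Pi(\omega_0)\|_F^2\ge\frac{2\varsigma^2}{(1-\kappa)^2}(1-4\epsilon-o(1))\beta k\psi>(1-7\epsilon)\mathcal R_n .
$$
It remains to show that $\mathbb P(E)\to0$ under the prior, uniformly over estimators. We may let the estimator also see $X^{(1)}(t)$ for $1-M_1\le t\le n+M_1$.

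**Comparison with a regression.** Under a second law $\mathbb P'$, keep the laws of $\Theta$ and of the white noise $X^{(1)}$, and let
$$
X^{(2)}(t)=\sum_hB_hX^{(1)}(t-h)+\sqrt\kappa\,\xi(t),
$$
where $\xi$ is an independent standard Gaussian white noise. Given $X^{(1)}$, the coordinates of $X^{(2)}$ are independent Gaussian regressions with parameters $\theta_j$ and a common $D\times D$ information matrix $\mathcal I$.

Since $\sum_h\|\Re(\theta e^{2\pi\mathrm i\omega_0h})\|^2=(1+o(1))(2M_1+1)\|\theta\|^2/\beta$, we have $\|\mathbb E\mathcal I\|\le1-\epsilon+o(1)$. The regressors are Gaussian and $2M_1$-dependent, so $\mathbb E\|\mathcal I-\mathbb E\mathcal I\|_F^2\le Cd^2M_1/n\to0$. The event $E_0=\{\mathcal I\preceq I\}$ thus has probability tending to one under both laws.

On $E_0$, the sufficient statistic for $\theta_j$ has law $\mathcal N(\mathcal I\theta_j,\mathcal I)$. It can be simulated from $y_j$ as $\mathcal Iy_j+\mathcal N(0,\mathcal I-\mathcal I^2)$. Lemma 7 gives $\mathbb P'(E\cap E_0)\le e^{-ck\psi}$.

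Given $\Theta$, the spectral density under $\mathbb P'$ is $f_\Theta+\operatorname{diag}(0,BB^\dagger)$. Both covariance matrices of the observations have their spectra in $[\kappa/2,2]$. By (B4), Parseval's identity and (22),
$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le C\sup_\Theta\ n\int_0^1\|B(\omega)B(\omega)^\dagger\|_F^2\,d\omega=o(k\psi).
$$
The data-processing inequality for the indicator of $E\cap E_0$ now gives
$$
\mathbb P(E\cap E_0)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb P')+\log2}{ck\psi}\to0 .
$$
Hence $\mathbb P(E)\to0$. As $\epsilon$ was arbitrary, Part (II) follows. ∎

### A.3 Preliminary Lemmas

These lemmas use only Assumptions 2 and 3 and the condition $\ell=n^{o(1)}$. The segment $I$ has length $m\ge n_0$, and $M\le K$. Assumption 3 gives $\|v^\dagger X(t)\|_{L^q}\le Cq^{1/\gamma_2}$ for unit $v$ and $q\ge1$. Bounding cumulants through the largest time gap is a classical technique; see Saulis and Statulevičius (1991).

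**Lemma 8.** *(a) We have $\|\Gamma(h)\|\le Ce^{-(1-\epsilon/4)c_1|h|^{\gamma_1}}$ and*
$$
\|\mathbb E\hat f-f\|\le Ce^{-(1-\epsilon/4)c_1M^{\gamma_1}}+C/m .
$$
*(b) Let $j\ge2$ and $M\ge0$. For $i\le j$, let $\xi_{i,t}$ be a function of $X(t-M),\dots,X(t+M)$ with $\|\xi_{i,t}\|_{L^{4j}}\le b$. Then*
$$
\sum_{t_1,\dots,t_j\in I}|\operatorname{cum}(\xi_{1,t_1},\dots,\xi_{j,t_j})|\le m\,j!\,\{Cj(M+j)b\}^j .
$$

*Proof.* For (a), apply (B1) with $q=8/\epsilon$, and note that $\mathbb E\hat f=\sum_{|h|\le M}(1-|h|/m)\Gamma(h)e^{-2\pi\mathrm i\omega h}$.

For (b), order the times and let $h$ be the largest gap between consecutive ones. If $h>2M$, replace the variables after that gap by an independent copy. This makes the cumulant vanish. By (B1), it changes each joint moment of $i$ variables by at most $Cb^i\alpha(h-2M)^{1/2}$.

A set of size $j$ has at most $j^j$ ordered partitions. The moment–cumulant formula therefore bounds the original cumulant by $Cj^jb^j\alpha(h-2M)^{1/2}$. With $\alpha=1$ at nonpositive arguments, the same bound holds for $h\le2M$.

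At most $j!\,m(h+1)^{j-1}$ tuples have largest gap $h$. Finally, $\sum_h(h+1)^{j-1}\alpha(h-2M)^{1/2}\le\{C(M+j)\}^j$. ∎

**Lemma 9.** *Let $\chi=(2M+1)^{-1}\sum_{|h|\le M}e^{-4\pi\mathrm i\omega h}$, so that $|\chi|\le\min\{1,(M|\sin2\pi\omega|)^{-1}\}$. For fixed matrices $B,B'$,*
$$
\mathbb E\operatorname{tr}(BN)\operatorname{tr}(B'N)=\operatorname{tr}(BfB'f)+\chi\operatorname{tr}(B\bar fB'^{\top}\bar f)+O\big(\|B\|_*\|B'\|_*/M\big).
$$
*The choice $B'=B^\dagger$ gives $\mathbb E|\operatorname{tr}(BN)|^2$.*

*Proof.* By bilinearity, it suffices to take $B=uv^\dagger$ and $B'=u'v'^\dagger$ with unit vectors. The left side is $\{m(2M+1)\}^{-1}$ times a sum over two index pairs $(t,t')$ and $(r,r')$ from (3). The summand is $e^{-2\pi\mathrm i\omega(t-t'+r-r')}$ times
$$
\{v^\dagger\Gamma(t-r')u'\}\{v'^\dagger\Gamma(r-t')u\}+\{v^\dagger\Gamma(t-r)\bar v'\}\{u'^\top\Gamma(r'-t')u\}+\text{a fourth cumulant}.
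$$
By Lemma 8(b), the cumulants sum to $O(m)$.

In either product, call the two lags $x$ and $y$. Once they are fixed, $(t,t')$ determines $(r,r')$. Requiring $(r,r')$ to be an index pair excludes $O\{m(|x|+|y|)\}$ choices of $(t,t')$.

The phase is $e^{-2\pi\mathrm i\omega(x+y)}$ in the first product and $e^{-4\pi\mathrm i\omega(t-t')}e^{2\pi\mathrm i\omega(x+y)}$ in the second. Summing over $(t,t')$ gives the factors $m(2M+1)$ and $m(2M+1)\chi$, respectively, up to errors $O\{m(1+|x|+|y|)\}$. Summing over $x$ and $y$ with Lemma 8(a) completes the proof. ∎

**Lemma 10.** *Let $Z\in\mathbb R^D$ be such that, for each $a\in\mathbb R^D$, $\langle a,Z\rangle=\Re\operatorname{tr}(B_aN)$ for a fixed matrix with $\|B_a\|_*\le C\|a\|$. Let $\Sigma$ be the covariance of $Z$, let $g\sim\mathcal N(0,I_D)$, and put $\Xi=\|\Sigma^{1/2}g\|$. For integers $1\le r\le\ell^2$,*
$$
\big|\mathbb E\|Z\|^{2r}-\mathbb E\,\Xi^{2r}\big|\le\mathbb E\big(\Xi+n^{-1/7}\|g\|\big)^{2r}-\mathbb E\,\Xi^{2r}. \tag{23}
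$$
*Moreover, every fixed matrix $B$ satisfies*
$$
\|\operatorname{tr}(BN)\|_{L^{2r}}\le C\sqrt r\,\big(\|B\|_F+M^{-1/2}\|B\|_*\big). \tag{24}
$$

*Proof.* Let $\|a\|=1$. By (3),
$$
\langle a,Z\rangle=\{m(2M+1)\}^{-1/2}\sum_{t\in I}(\xi_t-\mathbb E\xi_t),
$$
where $\xi_t$ depends on $X(t-M),\dots,X(t+M)$. A singular value decomposition of $B_a$ gives $\|\xi_t\|_{L^{4j}}\le CMj^{2/\gamma_2}$. For $3\le j\le2\ell^2$, Lemma 8(b) and the inequality $m^{1-j/2}\le m^{-j/6}$ bound the $j$th cumulant of $\langle a,Z\rangle$ in absolute value by $j!\,\eta^j$, with $\eta=n^{-1/6+o(1)}$.

Let $\sigma^2=a^\top\Sigma a$. Let $G$ be standard normal and let $W$ be an independent standard exponential variable. All cumulants of $\sigma G+2\eta W$ are nonnegative. The second is at least $\sigma^2$, and the $j$th is $(j-1)!\,(2\eta)^j\ge j!\,\eta^j$ for $j\ge3$. Moments are polynomials in the cumulants with nonnegative coefficients, so
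$$
\begin{aligned}
\big|\mathbb E\langle a,Z\rangle^{2r}-\mathbb E(\sigma G)^{2r}\big|
&\le\mathbb E(\sigma G+2\eta W)^{2r}-\mathbb E(\sigma G)^{2r}\\
&\le\big\{(\sigma+4r\eta)^{2r}-\sigma^{2r}\big\}\,\mathbb EG^{2r}.
\end{aligned}
$$
The last step uses $\|W\|_{L^{2r}}\le2r$, and we have $4r\eta\le n^{-1/7}$. Extend the inequality to all $a$ by homogeneity, substitute $a=g$, and average. Since $\mathbb E_g\langle g,Z\rangle^{2r}=\|Z\|^{2r}\,\mathbb EG^{2r}$, this gives (23).

For (24), apply (23) with $D=1$ to the real and imaginary parts of $\operatorname{tr}(BN)/\|B\|_*$, and bound their variances by Lemma 9. ∎

**Lemma 11.** *Let $F$ be a real polynomial of degree at most $4\ell^2$ in the observations of one segment. Suppose that its coefficients are functions of the earlier segments, bounded by $e^{\ell^4}$. Then*
$$
|\mathbb EF-\mathbb E(\mathbb E^\circ F)|\le e^{-\sqrt n}.
$$

*Proof.* The difference is the sum, over monomials, of the covariance between the monomial and its coefficient. There are at most $(np+1)^{4\ell^2}$ monomials. By Hölder's inequality, each has $L^4$ norm at most $(C\ell^2)^{4\ell^2/\gamma_2}$. By (B1), the sum is at most $e^{2\ell^4}\alpha(n_0)^{1/2}\le e^{-\sqrt n}$. ∎

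Every polynomial to which this lemma is applied in Section A.1 is built from powers of quadratic polynomials whose coefficients have absolute sum at most $(pn)^C$. Its own coefficients are therefore at most $e^{C\ell^3}$. On the main and validation segments, the indicator of $\mathcal E$ is included in the coefficients.

### A.4 Background Results

**(B1)** (Davydov, 1968.) If $\xi$ and $\xi'$ are measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$, and $q>2$, then $|\operatorname{Cov}(\xi,\xi')|\le C\alpha^{1-2/q}\|\xi\|_{L^q}\|\xi'\|_{L^q}$, with an absolute constant $C$.

**(B2)** (Kolmogorov and Rozanov, 1960.) For two jointly Gaussian families, the strong mixing coefficient is at most the supremum of the correlations between their linear spans.

**(B3)** (Bhatia, 1997, Section VII.5.) For Hermitian $A,B$ and a real Lipschitz function $\phi$, we have $\|\phi(A)-\phi(B)\|_F\le\operatorname{Lip}(\phi)\,\|A-B\|_F$.

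**(B4)** We use three standard Gaussian bounds.

- If $0\preceq\Sigma\preceq I$ and $g$ is standard normal, then $\|g^\top\Sigma g-\operatorname{tr}\Sigma\|_{L^{2r}}\le C(\sqrt{r\operatorname{tr}\Sigma}+r)$.
- A standard Gaussian $k\times D$ matrix has expected operator norm at most $\sqrt k+\sqrt D$.
- If $\Sigma$ and $\Sigma'$ have spectra in a fixed compact subset of $(0,\infty)$, then $\mathrm{KL}\{\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Sigma')\}\le C\|\Sigma-\Sigma'\|_F^2$.
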